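# Diophantine Sets in the Semigroups of Generalized Cohypersubstitutions of Type $\tau=(2)$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The idempotent elements and the regular elements of the semigroups $(Cohyp_G(2),+_{CG})$ and $(Cohyp_G(2),\oplus_{CG})$ are defined by equations. We ask which other sets can be defined by equations, allowing coefficients and auxiliary unknowns. For relations that involve only finitely many injection symbols, we show that they are exactly the recursively enumerable relations that are invariant under certain explicit endomorphisms. The main step is a normal form. For every recursively enumerable set $R$ of coterms in finitely many injection symbols, there are tuples $\mathbf s,\mathbf u$ such that a coterm $t$ in these symbols lies in $R$ if and only if the superposition equation $X[\mathbf s]=f[t,X[\mathbf u]]$ has a solution. This also answers a question of Murwanashyaka on binary trees. For ordinary cohypersubstitutions of type $(2)$, by contrast, semigroup equations define only recursive sets.

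**Keywords:** Coterms; Generalized Cohypersubstitutions; Diophantine Sets; Conjunctive Grammars

**MSC:** 20M05; 03D35; 68Q42

## 1. Introduction

Cohypersubstitutions go back to the work of K. Denecke and K. Saengsura [6] in 2009, and their generalized version to S. Jermjitpornchai and N. Saengsura [10] in 2013. In 2021, N. Chansuriya and S. Phuapong [5] gave the latter two associative operations, $+_{CG}$ and $\oplus_{CG}$. In 2022, N. Chansuriya and S. Fongchanta [4] studied the superposition equation $t[s,s]=t$ in type $(2)$ and deduced that the idempotent and regular elements of these semigroups coincide. Both classes are *Diophantine*, that is, projections of solution sets of finite systems of equations. It is natural to ask what the Diophantine sets are in general.

Related questions have been studied for words and terms. In 1977, G. S. Makanin [13] showed that equations in free monoids are decidable, so Diophantine sets of words are recursive. In 1981, W. D. Goldfarb [9] proved that second-order unification is undecidable. W. M. Farmer [7] obtained this with unary function variables, and J. Levy and M. Veanes [12] with one function variable together with first-order variables. D. M. Cerna and J. Parsert [3] removed the first-order variables when a function symbol is associative. These theorems concern solvability and do not say which sets of terms are definable. In 2021, J. Murwanashyaka [14, Section 7] asked whether every recursively enumerable (r.e.) set of binary trees is existentially definable from pairing and substitution.

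In this study, we first show that every r.e. set of coterms in finitely many injection symbols is defined by one superposition equation with one auxiliary unknown, which occurs once on each side (Theorem 3.4). The arity of the superposition depends on the set. Unlike in second-order unification, the unknown cannot contain the symbols of the equation as constants, because the superposition replaces all of them. Our proof depends on this feature. As a consequence, Murwanashyaka's question has a positive answer, and one quantifier suffices (Corollary 3.5).

We then characterize the Diophantine relations of both semigroups that involve finitely many injection symbols (Theorem 3.10). One symbol beyond $e_0^2,e_1^2$ is enough for this theorem, and it cannot be dispensed with (Proposition 3.12).

Comparing a list with its own shift, as in Lemmas 3.1 and 3.8, is a device from [9, 12]. The timers in Lemma 3.3 adapt the synchronized branching of T. Aizikowitz and M. Kaminski [1]. Our main tool is a theorem of A. Jeż and A. Okhotin [11]. The new ingredient is Lemma 3.2, which identifies a whole coterm by sums and intersections of sets of integers.

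## 2. Preliminaries

In this section, we fix the notation and state the known results that we use.

Let $f$ be a binary co-operation symbol, and write $e_j$ for the injection symbol $e_j^2$, $j\ge0$. We take coterms in the form used in [4, Section 3]: each $e_j$ is a coterm, and if $s,t$ are coterms, then so is the *compound* coterm $f[s,t]$. Let $CT=CT_\infty$ be the set of all coterms, and $CT_n$ the set of those whose symbols are among $e_0,\dots,e_n$.

**Definition 2.1.** [10] For $\mathbf s=(s_0,\dots,s_{m-1})$, the *generalized superposition* $t[\mathbf s]$ is obtained from $t$ by simultaneously replacing $e_j$ by $s_j$ for all $j<m$. The symbols $e_j$ with $j\ge m$ are unchanged.

The elements of $Cohyp_G(2)$ are the maps $\sigma_t:f\mapsto t$ with $t\in CT$, and
$$\sigma_s\oplus_{CG}\sigma_t=\sigma_t+_{CG}\sigma_s=\sigma_{s[t,t]}.$$
We identify $\sigma_t$ with $t$ and write $st:=s[t,t]$. For $1\le n\le\infty$, let $\mathcal S_n$ be $CT_n$ with this product. Thus $\mathcal S_\infty=(Cohyp_G(2),\oplus_{CG})$, and $\mathcal S_1$ consists of the ordinary cohypersubstitutions.

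We call $e_0,e_1$ *active* and the other symbols *inert*. A coterm is *open* if it contains an active symbol, and *closed* otherwise. Closed coterms are left zeros. A *shape* is a coterm without $e_1$, and the *shape of* $s$ is $\bar s:=se_0$. We always have $st=\bar st$.

**Example 2.2.** If $s=f[e_0,f[e_2,e_1]]$, then $\bar s=f[e_0,f[e_2,e_0]]$ and $st=f[t,f[e_2,t]]$.

**Definition 2.3.** An *equation* over a semigroup $S$ is an equality between two non-empty products of unknowns and elements of $S$. A relation $R\subseteq S^r$ is *Diophantine* if it is the projection to $r$ coordinates of the solution set of a finite system of equations.

Diophantine relations are closed under conjunction and existential quantification. The operations $+_{CG}$ and $\oplus_{CG}$ are opposite, so they have the same Diophantine relations.

We use the following notation:

- $|t|$ is the number of leaves of $t$, and $\operatorname{ht}(t)$ is its height, with $\operatorname{ht}(e_j)=0$;
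- $t\{u\mapsto u'\}$ is the result of replacing every occurrence of the subterm $u$ in $t$ by $u'$;
- $\langle\Gamma\rangle$ is the set of coterms built by means of $f$ from members of a set $\Gamma\subseteq CT$.

A finite set $\Gamma\subseteq CT$ is an *alphabet* if none of its members is a subterm of another. For example, distinct coterms with the same number of leaves form an alphabet. Every subterm of an element of $\langle\Gamma\rangle$ contains one of its building blocks or lies inside one. So if $\Gamma$ is an alphabet, its members occur only as building blocks, and under replacement they behave like distinct symbols.

A *linear* language is one generated by a linear context-free grammar. Equivalently, it is accepted by a pushdown automaton that never pushes after it has begun to pop [8].

**Theorem 2.4.** [2] *Every r.e. language has the form $h(K_1\cap K_2)$, where $K_1,K_2$ are linear languages and $h$ is a homomorphism of free monoids.*

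A *unary conjunctive grammar* has finitely many names $A$, a set $E_A\subseteq\{1\}$ for each name, and finitely many productions $A\to B_1C_1\,\&\cdots\&\,B_\nu C_\nu$, where $\nu\ge1$ and the $B_i,C_i$ are names. It defines sets $N_A$ of positive integers by
$$N_A=E_A\cup\bigcup_{A\to B_1C_1\&\cdots\&B_\nu C_\nu}\ \bigcap_{i=1}^{\nu}(N_{B_i}+N_{C_i}).\tag{2.1}$$
Membership of an integer depends only on smaller integers, so these sets are uniquely determined. We call such sets *conjunctive*. This is the binary normal form of the conjunctive grammars of [15], and conjunctive sets are closed under intersection and sum.

**Theorem 2.5.** [11] *Let $k\ge2$, and let $N$ be a set of positive integers whose base-$k$ numerals, without leading zeros, form a linear language. Then $N$ is conjunctive.*

In [11] this is proved for all languages of trellis automata, which include the linear languages [16].

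## 3. Main Results

In this section, we first treat one superposition equation and then apply the result to the semigroups.

A *synchronous system* is a finite set of rules $s\to u$ between coterms, where each left side is a symbol or has the form $f[p,q]$ with symbols $p,q$. We write $w\Rightarrow w'$ in two cases:

- $w\to w'$ is a rule;
- $w=f[w_0,w_1]$ and $w'=f[w_0',w_1']$, where both $w_0\Rightarrow w_0'$ and $w_1\Rightarrow w_1'$.

Thus every leaf takes part in every step. We say that $w$ *derives* $w'$ if $w\Rightarrow^l w'$ for some $l\ge0$. A coterm $w$ is an *exit* if some rule has the form $f[w,u]\to u$.

**Lemma 3.1.** *List the rules of a synchronous system as $s_j\to u_j$, $0\le j<m$, with repetitions allowed. Suppose that $w$ and all $s_j,u_j$ lie in $CT_{m-1}$. Then*
$$X[\mathbf s]=f[w,X[\mathbf u]]\tag{3.1}$$
*has a solution $X\in CT$ if and only if $w$ derives an exit. Every solution lies in $CT_{m-1}$.*

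*Proof.* By definition, $w\Rightarrow w'$ holds exactly when $w=Y[\mathbf s]$ and $w'=Y[\mathbf u]$ for some $Y\in CT_{m-1}$.

A symbol $e_j$ solves (3.1) exactly when $j<m$ and $s_j=f[w,u_j]$. So some symbol is a solution if and only if $w$ is an exit.

A compound coterm $f[Y,X']$ solves (3.1) exactly when
$$Y[\mathbf s]=w\quad\text{and}\quad X'[\mathbf s]=f[Y[\mathbf u],X'[\mathbf u]].$$
The first equality forces $Y\in CT_{m-1}$, because any other symbol of $Y$ would survive in $w$. Hence $w\Rightarrow Y[\mathbf u]$, and the second equality is (3.1) for $Y[\mathbf u]\in CT_{m-1}$. The lemma follows by induction on $|X|$ in one direction, and on the length of the derivation in the other. ∎

Next, we express membership in an r.e. set by means of sets of integers.

**Lemma 3.2.** *Let $n<\infty$ and let $R\subseteq CT_n$ be r.e. There are conjunctive sets $L_{a,i}$ and $I_{i,j}$, for $a\in\{e_0,\dots,e_n\}$, $i\in\{0,1\}$ and $j\in\{0,1,2\}$, with the following property. Define*
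$$M_i(a)=L_{a,i},\qquad M_j(f[t_0,t_1])=(M_0(t_0)+I_{0,j})\cap(M_1(t_1)+I_{1,j}).\tag{3.2}$$
*Then a compound $t\in CT_n$ lies in $R$ if and only if $M_2(t)\ne\emptyset$.*

*Proof.* We give addresses to the proper subterms of a compound coterm $t$. Its left and right halves have addresses $0$ and $2$. The halves of the subterm at address $v$ have addresses $v0$ and $v1$. Thus an address is a word in $\{0,2\}\{0,1\}^*$. We write $t|_v$ for the subterm at $v$.

For a leaf with symbol $a$ and address $v$, form the word $a\,v^{\rm rev}\,\diamond$, where $\diamond$ is a separator. Let $\operatorname{code}(t)$ be the concatenation of these words from left to right. This map is computable and injective. By Theorem 2.4,
$$\{\operatorname{code}(t): t\in R\text{ compound}\}=h(K),\qquad K=K_1\cap K_2,$$
where $K_1,K_2$ are linear languages over a finite set $\Lambda$. No code is empty, so we may assume $K_1,K_2\subseteq\Lambda^+$. For $y\in K$, let $t_y$ be the coterm with code $h(y)$.

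Rename the letters of $\Lambda$ as the integers $10^4,2\cdot10^4,\dots,\lambda\cdot10^4$, and regard them as digits in base $k=(\lambda+1)10^4$. Let $\operatorname{val}$ denote the value of a string of digits. Put
$$\theta_j=10^{j+1},\qquad \omega_0=\omega_1=1,\qquad\omega_2=2,\qquad [y,v,r]_i=\operatorname{val}(y\,v\,0^r)+\theta_ik^r,$$
and define
$$L_{a,i}=\{[y,v,r]_i: y\in K,\ t_y|_v=a,\ r\ge0\},$$
$$I_{i,j}=\{(k\theta_j-\theta_i-i\omega_j)k^p:p\ge0\}.$$

The elements of $I_{i,j}$ are positive and their numerals form a regular language. So $I_{i,j}$ is conjunctive by Theorem 2.5.

The numeral of $[y,v,r]_i$ is $y\,v^{(i)}0^r$, where $v^{(i)}$ is $v$ with $\theta_i$ added to its last digit. Let $D$ be the set of digits below $10^4$. The numerals of $L_{a,i}$ form the intersection of three languages: $K_1D^*$, $K_2D^*$, and
$$\{y\,v^{(i)}0^r:\ y\in\Lambda^+,\ v\text{ an address},\ r\ge0,\ a\,v^{\rm rev}\diamond\text{ is a factor of }h(y)\}.$$
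The first two are linear. So is the third: an automaton can compute $h(y)$ in its finite control, guess the factor, push $v^{\rm rev}$, and later pop it against $v^{(i)}$. Hence $L_{a,i}$ is conjunctive.

We now determine when the two sums in (3.2) can agree. Let $y,y'\in K$, let $v,v'$ be addresses, and let $r,r',p,p'\ge0$. We claim that
$$[y,v,r]_0+(k\theta_j-\theta_0)k^p=[y',v',r']_1+(k\theta_j-\theta_1-\omega_j)k^{p'}\tag{3.3}$$
holds if and only if
$$y=y',\qquad r=r'=p=p',\qquad v=x0\ \text{ and }\ v'=x\omega_j\ \text{ for some word }x.\tag{3.4}$$

If (3.4) holds, then both sides of (3.3) equal $\operatorname{val}(y\,x\,0^{r+1})+\theta_jk^{r+1}$.

Conversely, assume (3.3), and expand the difference of its sides in powers of $k$ without carrying. Each coefficient has the form
$$\alpha+10\beta_0+10^2\beta_1+10^3\beta_2+10^4\mu.$$
Here $\alpha$ comes from $v,v'$ and $\omega_j$, each $\beta_i$ comes from the terms with $\theta_i$, and $\mu$ comes from $y,y'$. We have $|\alpha|\le4$, $|\beta_i|\le2$ and $|\mu|\le\lambda$, so every coefficient has absolute value less than $k$. The lowest non-zero coefficient would be divisible by $k$, so all coefficients vanish. The same argument with $10$ in place of $k$ shows that $\alpha,\beta_0,\beta_1,\beta_2,\mu$ all vanish at every position.

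Write $(i,l)$ for the term $\theta_ik^l$. The vanishing of the $\beta_i$ gives the equality of multisets
$$\{(0,r),(1,p'),(j,p+1)\}=\{(0,p),(1,r'),(j,p'+1)\}.$$
On the left, the element $(0,p)$ can only be $(0,r)$, so $p=r$. On the right, the element $(1,p')$ can only be $(1,r')$, so $p'=r'$. The remaining elements give $p=p'$.

The words $y,y'$ are non-empty and have no zero digit. So the vanishing of $\mu$ gives $y=y'$ and shows that $v0^r$ and $v'0^r$ have the same length. The vanishing of $\alpha$ then says that $v'$ is $v$ with its last digit increased by $\omega_j$. These last digits both lie in $\{0,1\}$ or both lie in $\{0,2\}$, so $v$ ends in $0$. This proves the claim.

If $j\in\{0,1\}$, the word $x$ in (3.4) is an address, and the common value in (3.3) is $[y,x,r+1]_j$. Induction on $t$ therefore gives
$$M_i(t)=\{[y,v,r]_i:y\in K,\ t_y|_v=t,\ r\ge\operatorname{ht}(t)\}\qquad(i=0,1).$$

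If $j=2$, the word $x$ is empty. Hence $M_2(f[t_0,t_1])\neq\emptyset$ exactly when some $y\in K$ has $t_y|_0=t_0$ and $t_y|_2=t_1$. This means that $f[t_0,t_1]\in R$. ∎

We now realize these sets of integers as running times.

**Lemma 3.3.** *Let $n<\infty$ and let $R\subseteq CT_n$ be r.e. There is a synchronous system in which a coterm $t\in CT_n$ derives an exit if and only if $t\in R$.*

*Proof.* Take the sets of Lemma 3.2. Choose one unary conjunctive grammar that has names $A_{a,i,j}$ for the sets $L_{a,i}+I_{i,j}$ and names $A_{i,j}$ for the sets $I_{i,j}$. By repeating conjuncts, we may assume that all productions have the same number $\nu=2^d$ of conjuncts. Put $\kappa=d+3$. Let $P(w_1,\dots,w_\nu)$ be the complete binary tree of height $d$ with the coterms $w_1,\dots,w_\nu$ in place of its leaves.

Choose distinct injection symbols, other than $e_0,\dots,e_n$, for the following objects:

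- the names of the grammar;
- *states* $q_{i,j}$, for $i\in\{0,1\}$ and $j\in\{0,1,2\}$;
- a marker $\pi_q$ for each name or state $q$;
- three further symbols $\top,z,\#$.

Put $W(A,q)=f[P(A,\dots,A),\pi_q]$. The rules of the system are
$$\begin{aligned}
&A\to\top&&\text{if }E_A=\{1\},\\
&A\to P(f[B_1,\pi_{C_1}],\dots,f[B_\nu,\pi_{C_\nu}])&&\text{for each production},\\
&f[\top,\top]\to\top,\quad \pi_q\to\pi_q,\quad f[\top,\pi_q]\to q&&\text{for each name or state }q,\\
&a\to W(A_{a,i,j},q_{i,j})&&\text{for all }a,i,j,\\
&f[q_{0,i},q_{1,i}]\to W(A_{i,j},q_{i,j})&&\text{for all }i,j,\\
&a\to z&&\text{for each symbol }a\in R,\\
&f[q_{0,2},q_{1,2}]\to z,\quad f[z,\#]\to\#.
\end{aligned}$$
The exits are $\top$ and $z$. No rule has $\top$, $z$ or a state as its whole left side.

For a coterm $w$ and a symbol $q$, let $T(w,q)=\{l\ge0:w\Rightarrow^lq\}$. In a derivation from a compound coterm to a symbol, the two halves advance together until a rule is first used at the root. Hence
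$$T(f[w_0,w_1],q)=\bigcup_{f[p_0,p_1]\to u}\Big(\big(T(w_0,p_0)\cap T(w_1,p_1)\big)+1+T(u,q)\Big),\tag{3.5}$$
where the union is over the rules with compound left side.

Call a coterm a *timer* if it is built from names and $\top$ by forming $f[w,w']$ and $f[w,\pi_C]$, where $C$ is a name. Timers derive only timers, and a marker derives only itself. So, for timers $w,w'$, formula (3.5) gives
$$T(f[w,w'],\top)=\big(T(w,\top)\cap T(w',\top)\big)+1,$$
$$T(f[w,\pi_q],q')=T(w,\top)+1+T(q,q').$$
By considering the first rule applied to a name $A$, we obtain
$$T(A,\top)=E_A\cup\bigcup\ \bigcap_{i=1}^{\nu}\big(T(B_i,\top)+T(C_i,\top)+d+2\big),$$
where the union is over the productions for $A$.

Thus the sets $T(A,\top)+d+2$ satisfy (2.1) with $\kappa E_A$ in place of $E_A$. So do the sets $\kappa N_A=\{\kappa l:l\in N_A\}$. By uniqueness, $T(A,\top)+d+2=\kappa N_A$. Consequently, if $q$ is a state, then $q$ is the only symbol that $W(A,q)$ can derive, and
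$$1+T(W(A,q),q)=\kappa N_A.\tag{3.6}$$

Now let $t\in CT_n$. By induction on $t$ and (3.5), any symbol derived from $t$ is a state, or $z$, or $t$ itself. In particular, $t$ does not derive $\top$. The same induction, using (3.2) and (3.6), gives
$$T(t,q_{i,j})=\kappa\,(M_i(t)+I_{i,j}).$$
For compound $t$, it follows that $T(t,z)=\kappa M_2(t)+1$. By Lemma 3.2, this set is non-empty exactly when $t\in R$. Finally, a symbol $a\in CT_n$ derives $z$ exactly when $a\to z$ is a rule, that is, when $a\in R$. ∎

We can now prove the normal form.

**Theorem 3.4.** *Let $0\le n<\infty$. A set $R\subseteq CT_n$ is r.e. if and only if there are $m>n$ and $\mathbf s,\mathbf u\in(CT_{m-1})^m$ such that*
$$R=\{t\in CT_n:\ X[\mathbf s]=f[t,X[\mathbf u]]\text{ for some }X\in CT\}.$$
*The tuples can be chosen so that, for $t\in CT_n$, every solution lies in $CT_{m-1}$.*

*Proof.* A set of this form is clearly r.e. Conversely, take the system of Lemma 3.3. List its rules with enough repetitions that their number $m$ exceeds $n$ and the index of every symbol in the rules. Then apply Lemma 3.1. ∎

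In particular, there are fixed tuples $\mathbf s,\mathbf u$ for which it is undecidable, given $t$, whether this equation has a solution. An equation $X[\mathbf s]=w$ with only one occurrence of $X$ can be decided by a finite search, since $|X|\le|w|$.

The next corollary answers the question in [14, Section 7].

**Corollary 3.5.** *Consider the set $CT_0$ of finite full binary trees, with the constant $e_0$, the pairing $f$ and the ternary operation $t\{u\mapsto u'\}$. Every r.e. subset of $CT_0$ is defined by one equation preceded by one existential quantifier.*

*Proof.* Let $R\subseteq CT_0$ be r.e., and take $m,\mathbf s,\mathbf u$ from Theorem 3.4. Choose distinct trees $\gamma_0,\dots,\gamma_{m-1},\xi_0,\dots,\xi_{m-1}$ with the same number $\ell$ of leaves. For $x\in CT_0$, put
$$x^\circ=x\{\xi_1\mapsto\xi_0\}\cdots\{\xi_{m-1}\mapsto\xi_0\}.$$
These replacements only exchange subterms with exactly $\ell$ leaves. Hence $x\in\langle\xi_0,\dots,\xi_{m-1}\rangle$ if and only if $x^\circ\in\langle\xi_0\rangle$. This is equivalent to
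$$x^\circ\{\xi_0\mapsto e_0\}\{e_0\mapsto\xi_0\}=x^\circ.\tag{3.7}$$
So (3.7) says that $x=X[\boldsymbol\xi]$ for some $X\in CT_{m-1}$.

For such $x$, the successive replacements $\xi_j\mapsto s_j[\boldsymbol\gamma]$ produce $(X[\mathbf s])[\boldsymbol\gamma]$, and similarly for $\mathbf u$. Also $t[\boldsymbol\gamma]=t\{e_0\mapsto\gamma_0\}$. The map $w\mapsto w[\boldsymbol\gamma]$ is injective on $CT_{m-1}$, so the equation of Theorem 3.4 becomes one equation in $t$ and $x$. Pairing it with (3.7) gives a single equation. ∎

We now turn to the semigroups. In a product $st$, the factor $s$ acts only through its shape. This limits how far equations can distinguish $e_0$ from $e_1$. To describe the limit, call $v$ a *right divisor* of an open coterm $s$ if $s=wv$ for some shape $w$. Both $w$ and $v$ are then open.

**Lemma 3.6.** *The following statements hold.*

*(i) If $w,w'$ are shapes, $v$ is open and $wv=w'v$, then $w=w'$.*

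*(ii) If $v,v'$ are right divisors of an open coterm $s$ and $|v|\le|v'|$, then $v$ is a right divisor of $v'$.*

*Proof.* (i) Suppose that one of the shapes, say $w$, is $e_0$. Then $w'v=v$, so $w'$ is open, and comparing sizes gives $w'=e_0$. Otherwise $w,w'$ are the same inert symbol or are both compound. In the last case we apply induction to their halves.

(ii) An open coterm $v$ is a right divisor of $s$ exactly when every active leaf of $s$ lies in an occurrence of $v$. Fix an occurrence of $v'$ in $s$. Each of its active leaves lies in an occurrence of $v$. Two occurrences with a common leaf are nested, and $|v|\le|v'|$, so this occurrence of $v$ lies inside that of $v'$. ∎

Thus every open coterm $s$ has a unique smallest right divisor $\rho(s)$, which we call its *core*. There is a unique shape $w$ with $s=w\rho(s)$. Moreover, $\rho(ts)=\rho(s)$ for every open $t$.

**Definition 3.7.** Let $b\ge1$. For every core $v$, choose a coterm $\chi(v)$ of the same shape, with $\chi(v)=v$ whenever $|v|\le b$. Define $\varphi(s)=s$ for closed $s$, and $\varphi(s)=w\chi(\rho(s))$ for open $s=w\rho(s)$. We call $\varphi$ a *$b$-relabelling*.

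In the next two lemmas, we work in $\mathcal S_n$ with $2\le n\le\infty$, and we put $c=e_2$ and $c'=f[c,c]$.

**Lemma 3.8.** *Let $\Gamma$ be a non-empty proper subset of an alphabet $\Delta\subseteq CT_n$ of closed coterms.*

*(i) The shape of a coterm $X$ is determined by $Xc$ and $Xc'$.*

*(ii) The set of closed coterms is Diophantine, and so is the relation $g''=f[g,g']$ on closed coterms.*

*(iii) The set $\langle\Gamma\rangle$ is Diophantine.*

*(iv) For $\gamma\in\Gamma$ and closed $u\in CT_n$, the relation "$g\in\langle\Gamma\rangle$ and $g'=g\{\gamma\mapsto u\}$" is Diophantine.*

*Proof.* (i) Let $w,w'$ be shapes with $wc=w'c$ and $wc'=w'c'$. If $w=e_0$, the first equality gives $w'\in\{e_0,c\}$, and the second excludes $c$. The case $w'=e_0$ is symmetric. Otherwise we use induction as in Lemma 3.6(i).

(ii) A coterm $g$ is closed exactly when $gc=g$. For closed $g'$, part (i) shows that the equations
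$$Zc=f[c,e_0]\,g',\qquad Zc'=f[c',e_0]\,g'$$
hold exactly when $\bar Z=f[e_0,g']$. We add the equation $g''=Zg$.

(iii) For closed $u,u'$, the condition that $Yu=g$ and $Yu'=g'$ for some $Y$ is Diophantine in $u,u',g,g'$. It says that $g$ is closed and that $g'$ arises from $g$ by replacing some occurrences of $u$, possibly none, by $u'$.

Fix $\delta\in\Gamma$ and $\eta\in\Delta\setminus\Gamma$, and let $g$ be closed. Write $\to_1$ for such a replacement of $\delta$ by $f[\delta,\delta]$, and $\to_2$ for such a replacement of $f[g,\eta]$ by $\eta$. We claim that $g\in\langle\delta\rangle$ if and only if there are closed $U,V$ with
$$f[\delta,U]\to_1V\to_2U.\tag{3.8}$$

If $g\in\langle\delta\rangle$, choose $\delta=g_0\to_1g_1\to_1\cdots\to_1g_l=g$ with $l\ge1$. Let $V=f[g_1,f[g_2,\dots,f[g_l,\eta]\dots]]$, and let $U$ be the same list without its last entry. Then (3.8) holds.

For the converse, we show by induction on $|U|$ that $g\in\langle\delta\rangle$ whenever $f[a,U]\to_1V\to_2U$ for some $a\in\langle\delta\rangle$. Since $f[a,U]\ne\delta$, we have $V=f[a',V']$ with $a\to_1a'$ and $U\to_1V'$. In particular, $a'\in\langle\delta\rangle$. If the second replacement takes place at the root, then $g=a'$ and we are done. Otherwise, since $\eta$ does not occur in $a'$, we have $U=f[a',U']$ with $V'\to_2U'$. Then $f[a',U']\to_1V'\to_2U'$, and the induction hypothesis applies.

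By (ii) and the claim, $\langle\delta\rangle$ is Diophantine. The elements of $\langle\Gamma\rangle$ are exactly those obtained from elements of $\langle\delta\rangle$ by replacing, for each $\gamma\in\Gamma$ in turn, some occurrences of $\delta$ by $\gamma$. So $\langle\Gamma\rangle$ is Diophantine.

(iv) Let $g\in\langle\Gamma\rangle$ and $\eta\in\Delta\setminus\Gamma$. The equation $Y\gamma=g$ says that $\bar Y$ arises from $g$ by replacing some occurrences of $\gamma$ by $e_0$. All of them are replaced exactly when $Y\eta\in\langle(\Gamma\setminus\{\gamma\})\cup\{\eta\}\rangle$. This condition is Diophantine by (iii). We add the equation $g'=Yu$. ∎

**Lemma 3.9.** *Let $N$ be finite with $2\le N\le n$, and let $Q$ be an r.e. set of $r$-tuples of shapes in $CT_N$. Then the relation $(\bar X_1,\dots,\bar X_r)\in Q$ is Diophantine in $\mathcal S_n$.*

*Proof.* First let $R\subseteq CT_N$ be an r.e. set of closed coterms, and take $m,\mathbf s,\mathbf u$ from Theorem 3.4. Choose an alphabet consisting of $\gamma_0,\dots,\gamma_{m-1},\xi_0,\dots,\xi_{m-1}$ and one spare member, as follows. For $3\le j\le N$, put $\gamma_j=e_j$. For all other members, take distinct elements of $\langle c\rangle$ with the same number of leaves.

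If $t\in CT_N$ is closed, then $t[\boldsymbol\gamma]\{\gamma_2\mapsto c\}=t$. For $x=X[\boldsymbol\xi]$ with $X\in CT_{m-1}$, let $x_{\mathbf s}$ be the result of the successive replacements $\xi_j\mapsto s_j[\boldsymbol\gamma]$. Then $x_{\mathbf s}=(X[\mathbf s])[\boldsymbol\gamma]$. Define $x_{\mathbf u}$ in the same way.

By Theorem 3.4, $g\in R$ if and only if there are $g',x$ with
$$g'\in\langle\gamma_2,\dots,\gamma_N\rangle,\qquad g=g'\{\gamma_2\mapsto c\},$$
$$x\in\langle\xi_0,\dots,\xi_{m-1}\rangle,\qquad x_{\mathbf s}=f[g',x_{\mathbf u}].$$
Every replacement here is applied to a coterm built from the $\gamma_j$ and $\xi_j$. So $R$ is Diophantine by Lemma 3.8.

For the general statement, consider the closed coterm
$$G(X_1,\dots,X_r)=f[X_1c,f[X_1c',\dots,f[X_rc,X_rc']\dots]].$$
By Lemma 3.8, the graph of $G$ is Diophantine, and the value of $G$ determines the shapes of the $X_i$. It also depends only on these shapes. Thus the required relation is $G(X_1,\dots,X_r)\in G(Q)$, and $G(Q)$ is an r.e. set of closed coterms in $CT_N$. ∎

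This leads to the characterization.

**Theorem 3.10.** *Let $2\le n\le\infty$ and $R\subseteq(CT_n)^r$. If $n=\infty$, assume that only finitely many injection symbols occur in $R$. Then $R$ is Diophantine in $\mathcal S_n$ if and only if the following two conditions hold.*

*(i) $R$ is recursively enumerable.*

*(ii) For some $b\ge1$, every $b$-relabelling, applied coordinatewise, maps $R$ into $R$.*

*The case $n=\infty$ applies to both $(Cohyp_G(2),+_{CG})$ and $(Cohyp_G(2),\oplus_{CG})$.*

*Proof.* Assume that $R$ is Diophantine. Then it is r.e.

We check that every relabelling $\varphi$ is an endomorphism of $\mathcal S_n$. It preserves shapes, so it maps $CT_n$ into itself and satisfies $\varphi(s)\varphi(t)=s\varphi(t)$. If $s$ or $t$ is closed, then $st$ is closed and $s\varphi(t)=st=\varphi(st)$. If both are open and $t=w\rho(t)$, then $st=(\bar sw)\rho(t)$ has core $\rho(t)$. Hence
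$$\varphi(st)=\bar sw\chi(\rho(t))=s\varphi(t).$$
Choose $b$ at least as large as the number of leaves of every coefficient in a system defining $R$. Every $b$-relabelling fixes these coefficients and therefore maps solutions to solutions. This proves (ii).

Conversely, assume (i) and (ii). Choose a finite $N$ with $2\le N\le n$ and $R\subseteq(CT_N)^r$. Let $v_{r+1},\dots,v_{r+q}$ be all the cores in $CT_N$ with at most $b$ leaves. To each $(t_1,\dots,t_r)\in R$ we attach the following data:

- if $t_i$ is open, then $v_i=\rho(t_i)$, and $w_i$ is the shape with $t_i=w_iv_i$;
- if $t_i$ is closed, then $v_i=e_0$ and $w_i=t_i$;
- for $i\le r$ and $j\le r+q$, we put $z_{ij}=e_0$ if $v_i=v_j$, and $z_{ij}=c$ otherwise.

The resulting tuples of shapes $\big((w_i)_{i\le r},(\bar v_i)_{i\le r},(z_{ij})\big)$ form an r.e. set $Q$. Consider the conditions
$$X_i=W_iV_i,\qquad Z_{ij}V_i=Z_{ij}V_j,\qquad\big((\bar W_i),(\bar V_i),(\bar Z_{ij})\big)\in Q,\tag{3.9}$$
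where $i\le r$, $j\le r+q$, and $V_j$ stands for the coefficient $v_j$ when $j>r$. They are Diophantine by Lemma 3.9.

Every tuple of $R$, together with its data, satisfies (3.9), because $c$ is a left zero.

Now take any solution of (3.9), and choose $(t_1,\dots,t_r)\in R$ whose data have the shapes occurring in it. Whenever $v_i=v_j$, we have $\bar Z_{ij}=e_0$, and hence $V_i=V_j$. So the assignment $\chi(v_i)=V_i$ is well defined, preserves shapes, and fixes those $v_i$ with at most $b$ leaves. Extend $\chi$ by the identity to all other cores, and let $\varphi$ be the resulting $b$-relabelling. Then $X_i=w_i\chi(v_i)=\varphi(t_i)$ for all $i$. By (ii), $(X_1,\dots,X_r)\in R$. ∎

**Example 3.11.** (a) Every r.e. set of closed coterms in $CT_2$ is Diophantine in $\mathcal S_n$ for $n\ge2$. Some of these sets are not recursive, so solvability of finite systems over $\mathcal S_n$ is undecidable.

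(b) The set of coterms in $CT_2$ that contain both $e_0$ and $e_1$ is not Diophantine in any $\mathcal S_n$ with $n\ge2$. Indeed, $v=f[e_1,w]$ is a core for every $w\in CT_0$. If $|v|>b$, some $b$-relabelling sends $v$ to $\bar v$, which does not contain $e_1$.

(c) The finiteness assumption for $n=\infty$ cannot be dropped. The set $\{e_2,e_3,\dots\}$ satisfies (i) and (ii). However, given any finite system, replacing an inert symbol absent from its coefficients by $c'$ is an endomorphism that fixes these coefficients and does not preserve the set.

Finally, we show that an inert symbol is needed in Theorem 3.10.

**Proposition 3.12.** *Solvability of finite systems over $\mathcal S_1$ is decidable. Hence every Diophantine relation of $\mathcal S_1$ is recursive.*

*Proof.* All elements of $\mathcal S_1$ are open. By Lemma 3.6(i), two of them are equal exactly when they have the same shape and the same core. The shape of a product is the product of the shapes, and its core is the core of the last factor. So a system splits into equations between shapes and equalities between cores of unknowns or coefficients.

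Group the unknowns and coefficients into the classes generated by the core equalities. If a class contains coefficients with different cores, there is no solution. Otherwise, if the class of an unknown $X$ contains a coefficient with core $v$, put $X=X'v$ with a new unknown shape $X'$. If a class contains no coefficient, replacing the values of all its unknowns by their shapes preserves solutions, so we may put $X=X'e_0$ for each of them. The core equalities now hold automatically. What remains is a system over the monoid $CT_0$ of shapes, whose identity is $e_0$.

By Lemma 3.6, every element of $CT_0$ other than $e_0$ has exactly one indecomposable right divisor, and the cofactor is unique. So this monoid is free, and factorizations are computable. Erasing the generators that do not occur in the coefficients preserves solutions. We are left with a finite system over a finitely generated free monoid, and its solvability is decidable by Makanin's theorem [13]. ∎

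## 4. Conclusion

We have determined the Diophantine relations of $(Cohyp_G(2),+_{CG})$ and $(Cohyp_G(2),\oplus_{CG})$ that involve finitely many injection symbols. Apart from recursive enumerability, the only restriction is that equations cannot detect how $e_0$ and $e_1$ are distributed in a large core. With superpositions of higher arity, one equation whose auxiliary unknown occurs twice already defines any r.e. subset of $CT_n$, for finite $n$. A description of the Diophantine relations that involve infinitely many injection symbols is left open.
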